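# A Short Proof of Nau's Theorem on Pathological Game Trees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A player who searches a game tree more deeply does not always choose a better move. Nau showed this for the trees T(r,s), in which every winning position offers r correct moves and s incorrect ones. In his model, evaluations are independent, and are distributed as a random variable X in {0, ..., n} at positions won by the maximizing player and as n−X at the others. Ties between moves are broken at random. A tree is pathological if the probability of a correct move tends to that of a blind guess as the search deepens.

This paper gives a short, self-contained proof of Nau's theorem under the weakest possible hypothesis: <u>all but finitely many of the trees T(r,s) are pathological if and only if the least and greatest possible values of X have sum at most n</u>. For almost every distribution of X, the proof consists of a recurrence and one use of Bernoulli's inequality. The remaining distributions need a brief argument about odds. The same recurrence shows in a few lines that T(1,s) is pathological unless X always exceeds n/2.

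## INTRODUCTION

Game playing programs commonly choose a move by searching to a fixed depth, estimating the worth of the positions found there, and minimaxing the estimates. It is natural to expect a deeper search to be more reliable. Nau [3, 4] and Beal [1] found models in which this expectation is false.

Three theorems are announced in [3]. The first concerns the binary tree T(1,1). The other two make up the main result: unless the evaluation function belongs to an exceptional "semiperfect" class, T(r,s) is pathological for all large s regardless of r, and for all large r when s is fixed. The proofs are deferred to the dissertation [4] because of their length, and a journal treatment appears in [6]. Pathology on other trees of large branching factor is studied in [7]. A closely related result is Nau's Last Player Theorem [5] (see also Pearl [9]), which describes minimax values on uniform trees by means of a threshold depending on the branching factor.

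The proof given here treats the two halves of the main result together, with r+s as the only large parameter. It does not locate or estimate any such threshold, and it relies on no earlier theorem about game trees.

Several ingredients are borrowed. Studying minimax values one cutoff at a time, and the tendency of these values to favor whoever moves last, go back to [5, 9]. Lemma 2 below is a crude form of that tendency. Recurrences for a pair of error probabilities appear in [1, 10, 11], and Nau's own proofs use recursively defined vectors. Lemma 3 rests on the principle of Moore and Shannon [2] that monotone networks magnify ratios of odds; a version for AND-OR trees is given in [8].

## THE MODEL AND ITS RECURRENCE

Two players, Max and Min, move alternately. A node is <u>critical</u> if the player to move has a forced win. Let r and s be positive integers, and put b = r+s. The infinite tree T(r,s) has a critical root and obeys two rules:

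1. A critical node has r noncritical children (the correct moves) and s critical children (the incorrect moves).
2. A noncritical node has b critical children.

The critical nodes are the A and C nodes of [3], and the others are its B and D nodes.

Let P = (p(0), ..., p(n)) be a probability vector, and let X have distribution P. The evaluation of a node is distributed as X if Max has a forced win there, and as n−X if Min has. Different nodes are evaluated independently. A depth d search minimaxes the evaluations d levels down and chooses uniformly among the moves of best value. The tree is <u>P-pathological</u> if the probability of a correct move at a critical node tends to r/b as d tends to infinity. The vector P is <u>perfect</u> if X > n/2 with probability 1.

Define the <u>score</u> of a node to be its minimax value if Max is to move, and n minus that value if Min is to move. Either player then moves to a child of least score, and the score of a node is n minus the least score of its children. Let $U_d$ and $V_d$ be the scores of a critical and a noncritical node when the evaluations are made d levels below it. Thus $U_0$ is distributed as X, and $V_0$ as n−X.

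For $1\le k\le n$, put

$$z_d(k)=\big(\Pr[U_d\ge k],\ \Pr[V_d\ge k]\big).$$

A node has score at least n+1−k exactly when not all of its children have score at least k. By independence,

$$z_{d+1}(n+1-k)=F(z_d(k)),\qquad\text{where}\quad F(u,v)=(1-u^sv^r,\ 1-u^b). \tag{1}$$

For a point $(u_0,v_0)$ of the unit square, write $(u_d,v_d)=F^d(u_0,v_0)$. We shall say that the point <u>merges</u> if $u_d-v_d\to0$. Since

$$u_{d+1}-v_{d+1}=u_d^s\,(u_d^r-v_d^r), \tag{2}$$

every point of the diagonal merges.

LEMMA 1. If $z_0(1),\dots,z_0(n)$ all merge, then T(r,s) is P-pathological.

PROOF. By (1), the points $z_d(k)$ are the points $F^d(z_0(k))$, in the same or the reverse order. Hence $\Pr[U_d\ge k]-\Pr[V_d\ge k]\to0$ for each k, and the total variation distance $\delta_d$ between $U_d$ and $V_d$ tends to 0. In a depth d+1 search, replace the scores of the r correct children by independent copies of $U_d$. This changes the probability of a correct move by at most $r\delta_d$, and by symmetry makes it r/b. ∎

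## TREES WITH ONE CORRECT MOVE

The first theorem of [3] is the case s = 1 of the following.

THEOREM 1. For every imperfect P and every s, the tree T(1,s) is P-pathological.

PROOF. When r = 1, equation (2) says that each step multiplies $u_d-v_d$ by $u_d^s$, a number in [0,1]. Suppose that $(u_0,v_0)=z_0(k)$ does not merge. Then the difference has a nonzero limit, so the multipliers tend to 1. Hence $u_d\to1$ and $v_{d+1}=1-u_d^b\to0$, and the limit is 1. This forces $u_0-v_0=1$. Thus $X\ge k>n-X$ with probability 1, and P is perfect. For imperfect P, therefore, Lemma 1 applies. ∎

As an illustration, take T(1,1) and P = (0.01, 0.99). A depth d+1 search is correct with probability $(1+u_d-v_d)/2$. At depths 1, 2, and 8 this is 0.99, 0.9851, and about 0.897, in agreement with the figures reported in [3].

## THE GENERAL CASE

Let i and j be the least and greatest indices at which p is positive.

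THEOREM 2. If $i+j\le n$, then there is an integer B, depending only on P, such that T(r,s) is P-pathological whenever r+s > B.

THEOREM 3. If $i+j>n$, then for each s, the tree T(r,s) fails to be P-pathological for all sufficiently large r.

Theorem 2 gives both halves of Nau's main result, since r+s > B as soon as r > B or s > B. The word "semiperfect" is not defined in [3], and we shall not need its definition. Theorem 3 shows that the conclusion of each half is false when i+j > n, so <u>Theorem 2 covers every P for which either half holds</u>. The vectors with i+j > n all have p(0) = 0 and form a set of dimension n−1, which matches Nau's description of his exceptional class.

LEMMA 2. Let $m=\max(u_0,v_0)$. If $bm^{b-1}<1$, then $(u_0,v_0)$ merges.

PROOF. By (1), both $u_1$ and $v_1$ are at least $1-m^b$. By (1) again and Bernoulli's inequality,

$$\max(u_2,v_2)\le 1-(1-m^b)^b\le (bm^{b-1})\,m .$$

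Repeating this, we see that the even iterates tend to (0,0). The odd iterates therefore tend to F(0,0) = (1,1). ∎

PROOF OF THEOREM 2. By Lemma 1, it suffices to show that each of the n points

$$(u,v)=\big(\Pr[X\ge k],\ \Pr[n-X\ge k]\big)$$

merges once b is large. These points do not depend on r or s. Note that u = 1 exactly when $k\le i$, and v = 1 exactly when $k\le n-j$. There are three cases.

1. If $k\le i$, the point is (1,1), which lies on the diagonal.
2. If $k>n-j$, then $m=\max(u,v)<1$. Thus $bm^{b-1}\to0$ as $b\to\infty$, and Lemma 2 applies.
3. If $i<k\le n-j$, then $u<1=v$, and Lemma 4 below applies. ∎

The third case does not arise when i+j = n. In particular, the proof is already complete whenever p(0) and p(n) are positive, and so for almost every P. The next two lemmas are needed only for evaluation functions so perverse that the highest value they can return goes exclusively to positions which Max loses.

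LEMMA 3. Let K be a compact subset of the open unit square with $F(K)\subseteq K$. Then no point of K exceeds another in both coordinates.

PROOF. Replace the coordinates u and v by the odds $x=u/(1-u)$ and $y=v/(1-v)$. This preserves order, and F becomes

$$(x,y)\mapsto\big(Q(1/x,1/y),\ Q(1/x,1/x)\big),\qquad Q(\alpha,\beta)=(1+\alpha)^s(1+\beta)^r-1 .$$

The polynomial Q has nonnegative coefficients, no constant term, and degree at least 2. Hence $Q(\lambda\alpha,\lambda\beta)>\lambda Q(\alpha,\beta)$ whenever $\lambda>1$ and $\alpha,\beta>0$.

Choose $(x,y)$ and $(x',y')$ in K to maximize $\lambda=\min(x'/x,\ y'/y)$. If the lemma fails, then $\lambda>1$. Since $1/x\ge\lambda/x'$ and $1/y\ge\lambda/y'$, each coordinate of the image of $(x,y)$ is more than $\lambda$ times the corresponding coordinate of the image of $(x',y')$. Both images lie in K, contradicting the maximality of $\lambda$. ∎

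LEMMA 4. For each fixed a with $0\le a<1$, the point (a,1) merges whenever b is sufficiently large.

PROOF. Since F(0,1) = (1,1), we may assume a > 0. Fix r and s for which $(u_0,v_0)=(a,1)$ does not merge. We shall bound b in terms of a.

By Lemma 2, every point near (0,0) merges. Since F(1,1) = (0,0) and F(0,v) = (1,1), continuity shows that every point near (1,1) or near the edge u = 0 also merges. No iterate of (a,1) merges, and $u_d\le v_d$ by (2). Hence $u_d$ stays bounded away from 0 and 1, and so does $v_{d+1}=1-u_d^b$. Lemma 3 therefore applies to the closure of $\{(u_d,v_d):d\ge1\}$. It follows that for all $d,e\ge0$,

$$u_d<u_e\quad\text{implies}\quad v_d>v_e, \tag{3}$$

since otherwise (1) would make iterate d+1 exceed iterate e+1 in both coordinates.

Now consider the first two steps:

$$u_1=1-a^s,\qquad v_1=1-a^b,\qquad u_2=1-u_1^sv_1^r,\qquad v_2=1-u_1^b .$$

Since $v_1<v_0$, (3) gives $u_1\ge a$. Equality would give $u_1<u_2$ and $v_1=v_2$, contrary to (3). Thus $u_1>a$. Hence $v_2<v_1$, and (3) gives $u_2\ge u_1$, that is, $v_1^r\le(a/u_1)^s$.

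Let t be the least positive integer with $1-a^t>a$, and put $c=a/(1-a^t)$. Then c < 1, and c depends only on a. Since $u_1>a$, we have $s\ge t$, and so $a/u_1\le c$. By Bernoulli's inequality,

$$1-ba^b\le(1-a^b)^r=v_1^r\le(a/u_1)^s\le c .$$

As $ba^b\to0$ when $b\to\infty$, this bounds b. ∎

Theorem 2 is now proved for every P with $i+j\le n$. It remains to show that this hypothesis cannot be weakened.

PROOF OF THEOREM 3. Since i+j > n, we have $i\ge1$ and $z_0(i)=(1,v)$ with v < 1. By (1),

$$F^2(1,v)=\big(1,\ 1-(1-v^r)^b\big),$$

and the second coordinate is at most $(bv^{r-1})v$. For fixed s and all large r, we have $bv^{r-1}<1$. Repeating the estimate shows that $z_d(i)\to(1,0)$ as d increases through even values. In a depth d+1 search with d even, then, the probability tends to 1 that all the incorrect children score at least i and all the correct children score less. Along these depths the probability of a correct move tends to 1, which exceeds r/b. ∎

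## DISCUSSION

Lemma 2 explains why a large branching factor suffices. Suppose that any evaluated position has some fixed chance of looking as good as possible to the player who moves into it. With many moves available, that player will almost always find such a position. The opponent, one level higher, can multiply the small chance of failure by at most b. Each further pair of levels shrinks this chance again, until with high probability all the moves at the root are tied. Which moves are actually correct never enters the estimate, and this is why large r and large s need no separate treatment.

The estimate is also explicit. If i+j = n and $\varepsilon=\min(p(i),p(j))$, then $m\le1-\varepsilon$ in the second case of the proof of Theorem 2. Thus T(r,s) is P-pathological whenever $b(1-\varepsilon)^{b-1}<1$. For P = (0.1, 0.9), this holds for every $r+s\ge35$.

As in [3], pathology here is a statement about the limit, and we do not assert that each added level of search makes play worse. The contribution of this paper is the proof. We have not compared it line by line with the full arguments of [4, 6, 7], and we claim no priority for the condition $i+j\le n$ or for the extension of Theorem 1 to all s.
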